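\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist[enumerate]{label=(\roman*)}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{alemma}{Lemma}[section]
\newcommand{\zl}{\underline{z}}
\newcommand{\zu}{\overline{z}}
\newcommand{\BS}{B_{\Sigma}}

\begin{document}

\title{Research Joint Ventures with Arbitrary Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Brunner, Letina and Schmutzler (2024) determine when a research joint venture (RJV) raises the probability of innovation, assuming identical firms with budgets so small that each of them borrows. We treat an industry-wide RJV among any number of heterogeneous firms with arbitrary positive budgets and convex financing costs. The value of innovating is assumed positive and weakly decreasing in the number of innovating rivals. The innovation probabilities of the pure-strategy equilibria then fill an interval, and we give a necessary and sufficient condition for the RJV to exceed all of them. With common innovation values and a common interest rate, we obtain explicit necessary and sufficient conditions for the RJV to beat some equilibrium, to beat every equilibrium whatever the budgets, and, in a duopoly, to beat every equilibrium at given budgets. The last question is coNP-hard when the number of firms is unrestricted. Once budgets are arbitrary, an RJV can lower innovation under soft competition, even if firms are identical.
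\end{abstract}

\begin{tabular}{ll}
\textbf{JEL Codes:} & C72, L13, L24, O31\\
\textbf{Keywords:} & Research Joint Ventures, Project Choice, Financial Constraints,\\
& Asymmetric Firms, Multiple Equilibria
\end{tabular}

\section{Introduction}

Partners in joint research often differ in their financial position. One of them may pay for its laboratories out of retained earnings, while another needs outside money for each additional project. An authority that reviews a research joint venture (RJV) between such firms has to judge whether pooling their funds will widen the range of approaches that the industry tries. This requires a prediction of what the firms would do on their own.

Brunner, Letina and Schmutzler (2024), henceforth BLS, supply a framework for this judgment. Two identical firms choose among research projects of different cost, exactly one of which works. Spending beyond a fixed budget carries interest. The main theorem of BLS, their Proposition 1, has three conclusions. Under soft product market competition, an RJV raises the innovation probability. Otherwise it does so exactly when both the interest rate and the budget exceed certain thresholds. In that case it also weakly lowers R\&D spending.

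The theorem rests on the assumption that a firm's budget does not cover even the projects that it would pursue regardless of its rival. Both firms then borrow, their marginal cost of funds is known in advance, and the game can be solved project by project. The assumption excludes every industry in which some firm can finance its own research. It also confines the second conclusion to a limited range, because that conclusion calls for a large budget.

This paper removes the assumption. We also allow for any number of firms, firm-specific gains from innovation and firm-specific convex financing costs. The difficulty is that the cost of funds now depends on how firms divide the projects among themselves. A firm whose rivals take over projects of intermediate cost has money left for expensive ones. Different equilibria therefore yield different innovation probabilities. We show that, for pure strategies, these probabilities form a compact interval, and we reduce its upper end to a problem with one variable per firm. This gives an exact test of whether an industry-wide RJV beats every equilibrium. The spending conclusion of BLS holds at this level of generality, and it holds firm by firm.

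The results become explicit when firms value the innovation equally and borrow at the same rate. For any number of firms, the RJV beats \emph{some} equilibrium if competition is soft. If it is not, the two conditions of BLS must be supplemented by a third, which caps the joint budget of each group of richest firms. The three conditions together are necessary and sufficient.

Beating \emph{every} equilibrium is more demanding. Soft competition is no longer enough, even for two identical firms: one of them may borrow heavily and thereby leave the other free to explore expensive projects with its own cash. We find exactly how soft competition has to be for the RJV to win at all budgets. For two firms, we also give an explicit condition at any given budgets, and we show that it covers mixed equilibria. For an unrestricted number of firms, the same question is coNP-hard.

We confine attention to RJVs that include all firms, and to their effects on innovation and spending. Section \ref{s:lit} reviews related work and Section \ref{s:model} sets up the model. Section \ref{s:effects} contains the main results. Section \ref{s:further} treats mixed strategies and computational complexity, and Section \ref{s:concl} concludes. Proofs are in the appendix.

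\section{Relation to the Literature}\label{s:lit}

\textbf{The theory of RJVs:} Katz (1986), d'Aspremont and Jacquemin (1988) and Kamien, Muller and Zang (1992) study cooperation when R\&D effort is one-dimensional and knowledge spills over. BLS introduce project choice and costly external funds into this comparison, and theirs is the closest paper. They also treat three and four symmetric firms, and a small difference in interest rates as a selection device. Each of these extensions keeps the assumption that all firms borrow under competition. We are not aware of an analysis of their comparison for general budgets.

\textbf{Project choice and search:} The model of project choice and its cut-off equilibria are due to Letina (2016). We do not claim the observation that a financial constraint acts as an opportunity cost on each project, which we recall from an extension in that paper. Bavly, Heller and Schreiber (2022) analyze finite search games with heterogeneous capacities and convex costs. They prove that pure equilibria exist and give conditions under which one of them is socially optimal. Costs in their model depend on the number of locations searched but not on their identity.

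\textbf{Methods:} Given the costs of funds, each project is an entry game. That the number of entrants is unique, and that equilibria can be built from an order of entry, are ideas of Berry (1992). Describing all selections from multiple equilibria by inequalities on subsets is in the spirit of Galichon and Henry (2011). Our separation arguments are versions of the greedy argument of Edmonds (1970) and the majorization theorem of Rado (1952). Lemma \ref{l:compare} adapts the comparison argument for systems with gross substitutes; see Mor\'e and Rheinboldt (1973), Berry, Gandhi and Haile (2013) and Galichon, Samuelson and Vernet (2022). We prove the versions that we use.

\section{Model}\label{s:model}

The research technology is that of BLS. There are $n\ge2$ firms and a set of projects $\Theta=[0,1)$. One project, drawn uniformly and unknown to the firms, leads to the innovation. Project $\theta$ costs $C(\theta)$, where $C$ is continuous and strictly increasing, $C(0)=0$ and $C(\theta)\to\infty$ as $\theta\to1$. Carrying out all projects that cost less than $z$ requires
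\[
K(z)=\int_0^{C^{-1}(z)}C(\theta)\,d\theta .
\]
The function $K$ is continuous and strictly increasing, with $K(0)=0$.

Firms simultaneously choose measurable portfolios $r_i:\Theta\to\{0,1\}$. Firm $i$ spends $x_i=\int r_iC\,d\theta$ and innovates if its portfolio contains the correct project. When $m$ rivals innovate, its product market profit is $\pi_i(I,m)$ with the innovation and $\pi_i(0,m)$ without it. Define
\[
d_{ik}=\pi_i(I,k-1)-\pi_i(0,k-1),\qquad V=\sum_{i}\bigl[\pi_i(I,n-1)-\pi_i(0,0)\bigr].
\]
Thus $d_{ik}$ is the value to firm $i$ of being one of $k$ innovators, and $V$ is the value to the industry of innovating together. Raising the amount $x$ costs firm $i$ a total of $F_i(x)$.

\begin{assumption}[Values and financing]\label{a:main} $ $
\begin{enumerate}
\item $d_{i1}\ge\dots\ge d_{in}>0$ for every $i$, and $V>0$.
\item $F_i:[0,\infty)\to[0,\infty)$ is convex, and $F_i(x)=x$ up to a budget $B_i>0$.
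\end{enumerate}
\end{assumption}

We maintain this assumption throughout.\footnote{BLS also admit $V=0$. The RJV then does no research, and the comparison is trivial.} With $m_i(\theta)=\sum_{j\ne i}r_j(\theta)$, firm $i$ earns
\[
\int_0^1\bigl[\pi_i(0,m_i(\theta))+r_i(\theta)\,d_{i,m_i(\theta)+1}\bigr]d\theta-F_i(x_i),
\]
which is $-\infty$ if $x_i=\infty$. Except in Section \ref{s:mixed}, an equilibrium is a Nash equilibrium in pure strategies.

\begin{definition}
Firms have \textbf{common values} if $d_{ik}=d_k$ for all $i$ and $k$. In that case competition is \textbf{soft} if $V>d_1$. The \textbf{benchmark model} has common values and $F_i(x)=x+\rho\max\{x-B_i,0\}$ for some $\rho>0$.
\end{definition}

In the benchmark model we order budgets as $B_1\ge\dots\ge B_n$ and write $\BS=\sum_iB_i$ and $z^0=d_1/(1+\rho)$. The main theorem of BLS concerns the benchmark model with
\begin{equation}\label{e:BLS}
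n=2,\qquad B_1=B_2<K\bigl(d_2/(1+\rho)\bigr).
\end{equation}
The inequality is their Assumption 2. In their notation, $d_1=\pi_{I0}-\pi_{00}$, $d_2=\pi_{II}-\pi_{0I}$ and $V=2(\pi_{II}-\pi_{00})$, so the two definitions of soft competition agree.

\section{Effects of RJVs}\label{s:effects}

\subsection{Equilibria under R\&D Competition}

Let $F_i^-$ and $F_i^+$ be the left and right derivatives of $F_i$, with $F_i^-(0)=1$, and let $\partial F_i(x)=[F_i^-(x),F_i^+(x)]$. For a \emph{shadow price} of funds $\lambda_i\ge1$, put
\[
X_i^-(\lambda_i)=\inf\{x\ge0:F_i^+(x)\ge\lambda_i\},\qquad X_i^+(\lambda_i)=\sup\{x\ge0:F_i^-(x)\le\lambda_i\}.
\]
These bounds may be infinite. They delimit the spending levels consistent with the price: $\lambda_i\in\partial F_i(x)$ if and only if $X_i^-(\lambda_i)\le x\le X_i^+(\lambda_i)$. In the benchmark model, $X_i^-=B_i$ on $(1,1+\rho]$, while $X_i^+=B_i$ on $[1,1+\rho)$ and $X_i^+=\infty$ from $1+\rho$ on.

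Fix $\lambda\in[1,\infty)^n$. The \emph{tolerance} of firm $i$ at a project of cost $c$ is
\[
\tau_i(c)=\#\{k:d_{ik}>\lambda_ic\}.
\]
It is the largest number of investors, $i$ included, at which the project pays for $i$. Let $N(c)$ be the largest $k\in\{0,\dots,n\}$ such that at least $k$ firms have tolerance at least $k$. Then $N(c)\ge k$ if and only if $c<z_k(\lambda)$, where $z_k(\lambda)$ is the $k$-th largest of $d_{1k}/\lambda_1,\dots,d_{nk}/\lambda_n$. Let
\[
M(c)=\{i:\tau_i(c)>N(c)\},\qquad E(c)=\{i:\tau_i(c)\ge N(c)\}.
\]
By construction, $|M(c)|\le N(c)\le|E(c)|$.

\begin{definition}
A set $U$ of firms is \textbf{stable} at $c$ if $M(c)\subseteq U\subseteq E(c)$ and $|U|=N(c)$.
\end{definition}

If every project is carried out by a stable set, the least that a group $S$ of firms can spend is
\[
L_S(\lambda)=\int_0^1\max\bigl\{|S\cap M|,\;N-|E\setminus S|\bigr\}\,C(\theta)\,d\theta ,
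\]
where $M$, $N$ and $E$ are evaluated at $C(\theta)$. This is a finite linear combination of the numbers $K(d_{ik}/\lambda_i)$. With common values we also use
\[
Q_k(z)=\sum_{j=1}^kK(zd_j/d_1),
\]
the most that $k$ firms can spend when all shadow prices equal $d_1/z$.

\begin{lemma}[Equilibria for arbitrary budgets]\label{l:eq} $ $
\begin{enumerate}
\item A strategy profile is an equilibrium if and only if there are prices $\lambda_i\in\partial F_i(x_i)$ at which the set of investors in almost every project $\theta$ is stable at $C(\theta)$. The innovation probability is then $C^{-1}(z_1(\lambda))$. We call $z_1(\lambda)$ the \textbf{frontier}.
\item The equilibrium frontiers form a nonempty compact interval $[\zl,\zu]$.
\item The upper end $\zu$ is the maximum of $z_1(\lambda)$ over all $\lambda\in[1,\infty)^n$ such that
\begin{equation}\label{e:hall}
L_S(\lambda)\le\sum_{i\in S}X_i^+(\lambda_i)\quad\text{for every group }S.
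\end{equation}
\item Suppose values are common and $0<z\le d_1$. Then $\zl\le z$ if and only if
\begin{equation}\label{e:maj}
\sum_{i\in S}X_i^-(d_1/z)\le Q_{|S|}(z)\quad\text{for every group }S.
\end{equation}
\end{enumerate}
\end{lemma}

Shadow prices determine how many firms invest in each project, but not always which ones. Under \eqref{e:BLS} this freedom has no effect on innovation. In general it changes individual spending, hence shadow prices, and hence the frontier.

\subsection{Project Choice of the RJV}

In the RJV, all firms receive the innovation and continue to compete in the product market. The venture raises amounts $y_i\ge0$ through its members in the cheapest way, so its financing cost is
\[
F_v(x)=\min\Bigl\{\sum_iF_i(y_i):\ y\ge0,\ \sum_iy_i=x\Bigr\}.
\]
It chooses a portfolio $r$ to maximize $V\int r\,d\theta-F_v(\int rC\,d\theta)$. In the benchmark model $F_v(x)=x+\rho\max\{x-\BS,0\}$, as in BLS. The next result extends their Lemma 2.

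\begin{lemma}[Portfolio of the RJV]\label{l:rjv}
The RJV invests in the projects that cost less than $z^*$, the unique solution of $V/z^*\in\partial F_v(K(z^*))$. Its shadow price $\mu=V/z^*$ satisfies $\mu\in\partial F_i(y_i)$ for every $i$. In the benchmark model,
\[
z^*=\operatorname{median}\bigl\{V/(1+\rho),\ z^B,\ V\bigr\},
\]
where $K(z^B)=\BS$, and $z^B=\infty$ if this equation has no solution.
\end{lemma}

\subsection{Competition vs.\ Cooperation}

We say that the RJV \emph{beats} an equilibrium if it has a strictly higher innovation probability, that is, if $z^*$ exceeds the frontier. Our central result follows.

\begin{proposition}[Comparison for arbitrary budgets]\label{p:main} $ $
\begin{enumerate}
\item The RJV beats every equilibrium if and only if no $\lambda\in[1,\infty)^n$ with $z_1(\lambda)\ge z^*$ satisfies \eqref{e:hall}.
\item If values are common and competition is soft, the RJV beats some equilibrium.
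\item In the benchmark model, suppose competition is not soft. Then the RJV beats some equilibrium if and only if all of the following hold:
\begin{enumerate}[label=(\alph*)]
\item $\rho>(d_1-V)/V$;
\item $\BS>K(z^0)$;
\item $B_1+\dots+B_k<Q_k(V)$ for $k=1,\dots,n$.
\end{enumerate}
\item Suppose $V\le d_{i1}$ for all $i$. If the RJV beats an equilibrium with spending $(x_1,\dots,x_n)$, then $y_i\le x_i$ for every $i$. Total R\&D spending is therefore weakly lower in the RJV, with or without financing costs.
\end{enumerate}
\end{proposition}

Conditions (a) and (b) are the two thresholds of BLS. Condition (c) is new. The RJV never pursues a project that costs more than $V$. If the $k$ richest firms hold more money than they could place in such projects under competition, one of them goes further. The distribution of budgets thus matters for the comparison, although the RJV itself responds only to their sum.

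\begin{corollary}[Small budgets]\label{c:small}
In the benchmark model, every equilibrium has frontier $z^0$ if and only if $B_1\le K(d_n/(1+\rho))$. In that case, beating some equilibrium is the same as beating every equilibrium, and (a) implies (c).
\end{corollary}

Under \eqref{e:BLS}, parts (ii)--(iv) of Proposition \ref{p:main} therefore reduce to the three conclusions of BLS. The corollary also shows that their formula for the innovation probability fails in some equilibrium as soon as one budget exceeds the stated bound.

\subsection{The Role of Soft Competition}

Under \eqref{e:BLS}, soft competition settles the comparison without further financial information. We now identify the condition that has this property for all budgets. With common values, let
\[
R=\max_{1\le k<n}d_k/d_{k+1}
\]
be the largest factor by which one more innovator reduces the value of innovating.

\begin{proposition}[Conditions that do not involve budgets]\label{p:soft} Suppose values are common.
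\begin{enumerate}
\item If $V>d_1$ and $V\ge Rd_1$, the RJV beats every equilibrium.
\item In the benchmark model, fix all parameters except the budgets. The RJV beats every equilibrium for all positive budget vectors if and only if the condition in (i) holds or $V>(1+\rho)d_1$.
\item In the benchmark model, suppose $d_1<V<\min\{R,1+\rho\}\,d_1$. There are a cost function and equal budgets for which some equilibrium has a strictly higher innovation probability than the RJV.
\end{enumerate}
\end{proposition}

Under soft competition, the RJV can fall short only if its funds are dearer at the margin than those of the firm at the frontier. This can happen when rivals cover, with borrowed money, projects that this firm skips. The RJV has to pay for those projects as well. But a firm leaves a project to its rivals only if their shadow prices are less than $R$ times its own, which explains the threshold.

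\subsection{Two Firms}

In a duopoly, the test in Proposition \ref{p:main}(i) can be solved explicitly. Consider the benchmark model with $n=2$ and let $\gamma=d_2/d_1$. For $z\in(z^0,d_1]$, let $\omega(z)$ be the largest $w\in[\gamma z,z]$ such that
\begin{equation}\label{e:omega}
w=\gamma z,\qquad\text{or}\qquad w\le z^0,\qquad\text{or}\qquad K(z)+K(\gamma w)\le\BS .
\end{equation}
Define the budget threshold $\beta(z)=K(z)+K(\gamma z)-K(\omega(z))$.

\begin{proposition}[Duopoly with arbitrary budgets]\label{p:duo}
In the benchmark model with two firms, the RJV beats every equilibrium if and only if either $z^*>d_1$, or $z^0<z^*\le d_1$ and $B_1<\beta(z^*)$.
\end{proposition}

A firm that reaches the frontier $z$ invests in all projects with cost below $\gamma z$, whatever its rival does. The rival can relieve it of those with cost between $\gamma z$ and $\omega(z)$, by borrowing or out of its own budget. The remaining bill is $\beta(z)$.

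\subsection{Examples}

Both examples use the benchmark model with two identical firms, each with budget $B$. We take $C(\theta)=\theta$ on $[0,0.9]$. In the relevant range, $K(z)=z^2/2$ and the frontier equals the innovation probability.

\subsubsection{Soft Competition}

Let $(\pi_{0I},\pi_{00},\pi_{II},\pi_{I0})=(0.994,\,1,\,1.28,\,1.55)$, $\rho=0.1$ and $B=0.0676$. These profits satisfy all the regularity conditions of BLS. We have $d_1=0.55$, $d_2=0.286$ and $V=0.56$, so competition is soft. The RJV spends its budget and innovates with probability $0.52$.

Let firm 1 invest in $[0,0.286)\cup[0.5,0.55)$ and firm 2 in $[0,0.26)\cup[0.286,0.5)$. They spend $0.067148<B$ and $0.117902>B$. By Lemma \ref{l:eq}(i), this is an equilibrium with $\lambda=(1,1.1)$. Its frontier is $d_1$, the highest possible. Lemma \ref{l:eq}(iv) gives $\zl=z^0=0.5$. The equilibrium innovation probabilities thus fill $[0.50,0.55]$, and the RJV lies strictly inside this interval.

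\subsubsection{Cournot Competition}

Take linear Cournot competition and a cost reduction equal to a quarter of the gap between the demand intercept and marginal cost. The four profits above are then proportional to $(9,16,25,36)$. After scaling, $d_1=0.5$, $d_2=0.4$ and $V=0.45$. Let $\rho=0.25$.

The theorem of BLS applies for $B<0.0512$ and shows that the RJV raises innovation for $0.04<B<0.0512$. By Proposition \ref{p:duo}, it beats every equilibrium exactly when $0.04<B<0.0786\ldots$ By Proposition \ref{p:main}(iii), it beats some equilibrium exactly when $0.04<B<0.083025$. For larger budgets it beats none, although (a) and (b) hold.

\section{Further Results}\label{s:further}

\subsection{Mixed Strategies}\label{s:mixed}

Suppose now that firms draw their portfolios independently at random, with investment jointly measurable in the project and the draw. In a mixed equilibrium, almost every portfolio drawn is a best response.

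\begin{proposition}[Mixed equilibria in a duopoly]\label{p:mixed}
Let $n=2$. No mixed equilibrium has an innovation probability above $C^{-1}(\zu)$.
\end{proposition}

For two firms, an RJV that beats every pure equilibrium therefore beats every mixed one. In particular, the condition in Proposition \ref{p:duo} remains necessary and sufficient when firms can randomize.

\subsection{Many Firms}

One may ask for a counterpart of Proposition \ref{p:duo} for all $n$. Unless $\mathrm P=\mathrm{NP}$, no such criterion can be evaluated in polynomial time. To state this precisely, describe an instance of the benchmark model by rational numbers $d_k$, $V$, $\rho$ and $B_i$, together with the function $K$ on $[0,\max\{d_1,V\}]$, given as a piecewise polynomial of degree at most two with rational coefficients and breakpoints.

\begin{proposition}[Complexity of the comparison]\label{p:hard}
When $n$ is part of the input, it is coNP-hard to decide whether the RJV beats every equilibrium of the benchmark model, even if all firms are identical.
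\end{proposition}

The result concerns the exact comparison and does not rule out good approximations. Whether the RJV beats some equilibrium can, in contrast, be decided from the $n+2$ inequalities in Proposition \ref{p:main}(iii) once softness has been checked.

\section{Conclusion}\label{s:concl}

When not all firms need to borrow, the division of projects among competitors affects the innovation probability, and an RJV has to be compared with an interval of outcomes. We have given an exact test for this comparison and explicit versions of it in the benchmark model. Of the three conclusions of BLS, the one on spending extends to every equilibrium. The one on soft competition extends to the least innovative equilibrium, but needs a stronger condition to hold for all equilibria. The threshold condition requires additional upper bounds on budgets. We leave open the effects of RJVs that face outside rivals, and mixed equilibria with more than two firms.

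\appendix
\section{Proofs}

We repeatedly use the following consequences of Assumption \ref{a:main}(ii):
\begin{equation}\label{e:mono}
X_i^+(\ell')\le X_i^-(\ell)\ \text{ if }1\le\ell'<\ell,\qquad\qquad X_i^-(\ell)\ge B_i\ \text{ if }\ell>1 .
\end{equation}
Given $\lambda$, a cost $c>0$ is \emph{regular} if it differs from all $d_{ik}/\lambda_i$. Almost every project has a regular cost. The \emph{mass} of an interval of costs $(c,c')$ is $K(c')-K(c)$.

\subsection{Proof of Lemma \ref{l:eq}}

We begin with the problem of a single investor.

\begin{alemma}\label{l:br}
Let $v:\Theta\to[0,\bar v]$ be measurable and let $F$ satisfy Assumption \ref{a:main}(ii). Say that $\ell$ \emph{supports} a portfolio $r$ if $\ell\in\partial F(\int rC)$ and, almost everywhere, $r=1$ on $\{v>\ell C\}$ and $r=0$ on $\{v<\ell C\}$. Every supported portfolio maximizes $\int rv-F(\int rC)$. Maximizers exist, and one number $\ell$ supports all of them.
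\end{alemma}

\begin{proof}
Let $\ell$ support $r$, and let $r'$ have finite cost. By convexity of $F$, the gain from switching to $r'$ is at most $\int(r'-r)(v-\ell C)$, which is at most zero. So $r$ is optimal. If $r'$ is optimal too, both inequalities bind, which means that $\ell$ supports $r'$.

It remains to find one supported portfolio. Let $J(\ell)$ be the interval with end points $\int_{\{v>\ell C\}}C$ and $\int_{\{v\ge\ell C\}}C$. For $\ell\ge1$ it lies in $[0,K(\bar v)]$, and $J$ has a closed graph by Fatou's lemma. By Kakutani's theorem, $(\ell,x)\mapsto\partial F(x)\times J(\ell)$ has a fixed point in $[1,F^+(K(\bar v))]\times[0,K(\bar v)]$. As the measure $C\,d\theta$ has no atoms, we can add a subset of $\{v=\ell C\}$ to $\{v>\ell C\}$ so that the cost is exactly $x$.
\end{proof}

\noindent\emph{Proof of (i).} Apply Lemma \ref{l:br} with $v(\theta)=d_{i,m_i(\theta)+1}$. A profile is an equilibrium if and only if there are $\lambda_i\in\partial F_i(x_i)$ such that, at almost every project, the set $U$ of investors satisfies
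\begin{equation}\label{e:entry}
\tau_i\ge|U|\ \text{ for }i\in U,\qquad\tau_i\le|U|\ \text{ for }i\notin U .
\end{equation}
Stable sets satisfy \eqref{e:entry}. Conversely, \eqref{e:entry} implies $|U|\le N$. If $|U|<N$, at least $N$ firms have $\tau_i\ge N>|U|$. All of them must belong to $U$, a contradiction. Hence $|U|=N$, and \eqref{e:entry} says that $U$ is stable. Finally, $N(c)\ge1$ if and only if $c<z_1(\lambda)$. \qed

\medskip
Next we parametrize the choice of stable sets. Let $\sigma$ be an ordering of the firms. At each cost, list the firms by decreasing tolerance, breaking ties by $\sigma$, and let the first $N$ invest. This selects $M$ together with the first $N-|M|$ members of $E\setminus M$ under $\sigma$, which is a stable set. The first $N$ firms have tolerance at least $N$ and the others at most $N$. Therefore
\begin{equation}\label{e:pos}
\text{firm $i$ invests if and only if its position in the list is at most }\tau_i .
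\end{equation}
Let $D^\sigma(\lambda)\in\mathbb R^n$ be the resulting spending vector. For a probability distribution $\alpha$ over orderings, let $D^\alpha=\sum_\sigma\alpha_\sigma D^\sigma$.

\begin{alemma}\label{l:D} $ $
\begin{enumerate}
\item $D^\alpha(\lambda)$ is continuous in $(\alpha,\lambda)$, and $\sum_iD_i^\alpha(\lambda)=\sum_kK(z_k(\lambda))$.
\item $D_i^\alpha(\lambda)$ is nondecreasing in $\lambda_j$ for $j\ne i$.
\item The spending vectors of profiles that are almost everywhere stable at $\lambda$ are exactly the vectors $D^\alpha(\lambda)$.
\item $\sum_{i\in S}D_i^\sigma(\lambda)\ge L_S(\lambda)$, with equality if $\sigma$ places the members of $S$ last.
\end{enumerate}
\end{alemma}

\begin{proof}
(i) At a regular cost, tolerances are locally constant in $\lambda$, and nobody invests at costs above $\max_id_{i1}$. Continuity follows by dominated convergence. The formula follows from $N(c)=\#\{k:c<z_k(\lambda)\}$.

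(ii) Raising $\lambda_j$ weakly lowers $\tau_j$ and leaves the other tolerances unchanged. Firm $i$ moves weakly forward in the list, and \eqref{e:pos} applies.

(iii) Tolerances are constant on each of finitely many intervals of costs. To implement $D^\alpha$, split each interval with $N\ge1$ into pieces that carry the shares $\alpha_\sigma$ of its mass, and use $\sigma$ on the corresponding piece. Conversely, let $x$ come from a stable profile, let $w\in\mathbb R^n$, and let $\sigma$ order firms by decreasing $w_i$. At each cost, $\sigma$ selects a stable set of maximal total weight, so $w\cdot x\le w\cdot D^\sigma$. By the separation theorem, $x$ is in the convex hull of the vectors $D^\sigma$.

(iv) A stable set contains $S\cap M$ and has at most $|E\setminus S|$ members outside $S$. This gives the inequality. An ordering that places $S$ last selects a member of $S\setminus M$ only after all of $E\setminus S$, so one of the two bounds is attained.
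\end{proof}

\begin{alemma}\label{l:compare}
Suppose $D_i^\alpha(\lambda)\ge X_i^-(\lambda_i)$ and $D_i^\alpha(\lambda')\le X_i^+(\lambda_i')$ for all $i$. Then $z_k(\lambda)\ge z_k(\lambda')$ for all $k$.
\end{alemma}

\begin{proof}
Let $\nu_i=\min\{\lambda_i,\lambda_i'\}$. If $\nu_i=\lambda_i$, Lemma \ref{l:D}(ii) gives $D_i^\alpha(\nu)\le D_i^\alpha(\lambda)$. Otherwise $\nu_i=\lambda_i'<\lambda_i$, and Lemma \ref{l:D}(ii) and \eqref{e:mono} give
\[
D_i^\alpha(\nu)\le D_i^\alpha(\lambda')\le X_i^+(\lambda_i')\le X_i^-(\lambda_i)\le D_i^\alpha(\lambda).
\]
Summing over $i$ yields $\sum_kK(z_k(\nu))\le\sum_kK(z_k(\lambda))$. Each $z_k$ is nonincreasing in prices, so $z_k(\nu)\ge z_k(\lambda)$. As $K$ is strictly increasing, $z_k(\lambda)=z_k(\nu)\ge z_k(\lambda')$ for all $k$.
\end{proof}

\noindent\emph{Proof of (ii).} Say that $\lambda$ \emph{clears} $\alpha$ if $\lambda_i\in\partial F_i(D_i^\alpha(\lambda))$ for all $i$. By part (i) and Lemma \ref{l:D}(iii), the equilibrium frontiers are the numbers $z_1(\lambda)$ for which $\lambda$ clears some $\alpha$. Put $\Lambda=\max_iF_i^+(K(d_{i1}))$. The correspondence $\lambda\mapsto\prod_i\partial F_i(D_i^\alpha(\lambda))$ has a closed graph and nonempty convex values in $[1,\Lambda]^n$. By Kakutani's theorem, every $\alpha$ is cleared by some $\lambda$.

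By Lemma \ref{l:compare}, applied in both directions, all vectors that clear $\alpha$ have the same frontier $\zeta(\alpha)$. The set of clearing pairs $(\alpha,\lambda)$ is compact, so $\zeta$ has a compact graph and is continuous. Its domain is a simplex, so its range is a nonempty compact interval. \qed

\medskip
\noindent\emph{Proof of (iii).} Equilibrium prices satisfy \eqref{e:hall} by Lemma \ref{l:D}(iii) and (iv). It remains to show that \eqref{e:hall} implies $z_1(\lambda)\le\zu$.

We claim that some $\alpha$ has $D_i^\alpha(\lambda)\le X_i^+(\lambda_i)$ for all $i$. If not, the polytope of the vectors $D^\alpha(\lambda)$ can be strictly separated from $\{x\in\mathbb R^n:x_i\le X_i^+(\lambda_i)\ \forall i\}$. This gives $w\ge0$, with $w_i=0$ whenever $X_i^+(\lambda_i)=\infty$, such that
\[
w\cdot D^\sigma(\lambda)>\sum_{i:w_i>0}w_iX_i^+(\lambda_i)\quad\text{for all }\sigma .
\]
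Let $\sigma$ order firms by increasing $w_i$. It places each set $S_t=\{i:w_i>t\}$ last. Hence
\[
w\cdot D^\sigma(\lambda)=\int_0^\infty L_{S_t}(\lambda)\,dt\le\int_0^\infty\sum_{i\in S_t}X_i^+(\lambda_i)\,dt=\sum_{i:w_i>0}w_iX_i^+(\lambda_i),
\]
a contradiction. For the $\alpha$ of the claim, Lemma \ref{l:compare} gives $z_1(\lambda)\le\zeta(\alpha)\le\zu$. \qed

\medskip
\noindent\emph{Proof of (iv).} Take an equilibrium with frontier at most $z$. All its prices are at least $d_1/z$, so $x_i\ge X_i^-(d_1/z)$ and $z_j(\lambda)\le zd_j/d_1$. At most $\min\{|S|,N\}$ members of $S$ invest in any project. Thus $\sum_{i\in S}x_i\le\sum_{j\le|S|}K(z_j(\lambda))\le Q_{|S|}(z)$, which proves \eqref{e:maj}.

Conversely, assume \eqref{e:maj} and set $\lambda_i=d_1/z$ for all $i$. All tolerances coincide, so by \eqref{e:pos} the $j$-th firm under $\sigma$ spends $K(zd_j/d_1)$. Given $w\ge0$, let $\sigma$ order firms by decreasing $w_i$. Then
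\[
w\cdot D^\sigma(\lambda)=\int_0^\infty Q_{|S_t|}(z)\,dt\ge\sum_iw_iX_i^-(\lambda_i).
\]
Separation, as in (iii), yields an $\alpha$ with $D_i^\alpha(\lambda)\ge X_i^-(\lambda_i)$ for all $i$. By Lemma \ref{l:compare}, $z=z_1(\lambda)\ge\zeta(\alpha)\ge\zl$. \qed

\subsection{Proof of Lemma \ref{l:rjv}}

The function $F_v$ is convex and equals $x$ on $[0,\sum_iB_i]$. Lemma \ref{l:br} with $v\equiv V$ gives the cut-off $z^*=V/\mu$ with $\mu\in\partial F_v(K(z^*))$. The solution is unique because $V/z$ is strictly decreasing and $\partial F_v(K(z))$ is nondecreasing in $z$. With $x=K(z^*)$ and $h\ge-y_i$,
\[
F_i(y_i+h)-F_i(y_i)\ge F_v(x+h)-F_v(x)\ge\mu h .
\]
Together with $\mu\ge1$, this gives $\mu\in\partial F_i(y_i)$. In the benchmark model, $\partial F_v(K(z))$ is $\{1\}$, $[1,1+\rho]$ or $\{1+\rho\}$ according to whether $z$ is below, at or above $z^B$. The formula for $z^*$ follows. \qed

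\subsection{Proof of Proposition \ref{p:main}}

Part (i) follows from Lemma \ref{l:eq}(iii) and Lemma \ref{l:rjv}. For the next two parts, note that
\begin{equation}\label{e:slack}
\text{if all }h_i>0\text{ and }\sum_ih_i=K(z),\text{ then }\sum_{i\in S}h_i<Q_{|S|}(z)\text{ for all }S\ne\emptyset .
\end{equation}
For $|S|=1$ this holds because $n\ge2$ and $Q_1=K$. For $|S|\ge2$ it holds because $Q_{|S|}(z)>K(z)$.

(ii) Every frontier is at most $d_1$, so we may assume $z^*\le d_1$. Then $\mu>d_1/z^*\ge1$, and $y_i\ge B_i>0$ by \eqref{e:mono}. By \eqref{e:slack} and continuity, there is a $z<z^*$ with $d_1/z<\mu$ and $\sum_{i\in S}y_i\le Q_{|S|}(z)$ for all $S$. Since $X_i^-(d_1/z)\le X_i^-(\mu)\le y_i$, Lemma \ref{l:eq}(iv) gives $\zl\le z<z^*$.

(iii) Equilibrium prices are at most $1+\rho$, so $\zl\ge z^0\ge V/(1+\rho)$. By Lemma \ref{l:rjv}, $z^*>\zl$ is therefore equivalent to $\min\{V,z^B\}>\zl$. Conditions (a) and (b) say that $V>z^0$ and $z^B>z^0$. For $z\in[z^0,d_1)$, condition \eqref{e:maj} reads
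\begin{equation}\label{e:majB}
B_1+\dots+B_k\le Q_k(z)\quad\text{for all }k .
\end{equation}

If $z^*>\zl$, then (a) and (b) hold. Moreover $\zl<V\le d_1$, so \eqref{e:majB} holds at $z=\zl$. This implies (c), as $Q_k$ is strictly increasing.

Conversely, assume (a)--(c). Then $z^*=\min\{V,z^B\}\in(z^0,d_1]$. The inequalities \eqref{e:majB} hold strictly at $z^*$, by (c) if $z^*=V$ and by \eqref{e:slack} if $z^*=z^B$. They therefore hold at some $z\in(z^0,z^*)$, and $\zl\le z<z^*$.

(iv) If $z^*>z_1(\lambda)$, then $\mu=V/z^*<d_{i1}/z_1(\lambda)\le\lambda_i$ for every $i$. By \eqref{e:mono}, $y_i\le X_i^+(\mu)\le X_i^-(\lambda_i)\le x_i$. As $F_i$ is increasing, also $F_i(y_i)\le F_i(x_i)$. \qed

\subsection{Proof of Corollary \ref{c:small}}

Let $b=K(d_n/(1+\rho))$. A firm with tolerance $n$ belongs to every stable set, so $x_i\ge K(d_n/\lambda_i)$ in equilibrium. Suppose $B_1\le b$. Then $\lambda_i<1+\rho$ would give $x_i>b\ge B_i=X_i^+(\lambda_i)$, which is impossible. So all prices equal $1+\rho$ and the frontier is $z^0$. Under (a) we have $V/d_1>1/(1+\rho)$, so $B_j\le b<K(Vd_j/d_1)$ for all $j$. This gives (c).

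Suppose $B_1>b$, and let $\lambda$ clear an ordering that places firm 1 last. If the frontier were $z^0$, all prices would equal $1+\rho$. By \eqref{e:pos}, firm 1 would spend $b<B_1$, which forces $\lambda_1=1$, a contradiction. \qed

\subsection{Proof of Proposition \ref{p:soft}}

(i) Suppose an equilibrium has frontier $z\ge z^*$. Let firm $h$ have the lowest price, so that $z=d_1/\lambda_h$. Then $\mu\ge V\lambda_h/d_1$, which gives $\mu>\lambda_h\ge1$ and $\mu\ge R\lambda_h$. Let $S=\{i:\lambda_i<\mu\}$, so that $h\in S$.

Almost every project with cost $c<z$ has an investor in $S$. Indeed, let $c$ be regular and suppose $h$ does not invest. Then $1\le N<n$, and each investor $j$ satisfies
\[
\lambda_jc<d_N\le Rd_{N+1}<R\lambda_hc\le\mu c .
\]
Hence $\sum_{i\in S}x_i\ge K(z)$. By \eqref{e:mono}, $y_i\ge x_i$ for $i\in S$, and $y_i>0$ for all $i$. If some firm is outside $S$, then $K(z^*)=\sum_iy_i>\sum_{i\in S}x_i\ge K(z)$. If all firms are in $S$, then $K(z^*)\ge\sum_ix_i=\sum_kK(z_k(\lambda))>K(z)$. Both cases contradict $z\ge z^*$.

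(ii) If $V>(1+\rho)d_1$, then $z^*>d_1\ge\zu$. With (i), this proves sufficiency. If $V\le d_1$, the RJV beats no equilibrium for small budgets, by Proposition \ref{p:main}(iii). The remaining case is $d_1<V\le(1+\rho)d_1$ with $V<Rd_1$.

In this case, choose any $z$ with $V/(1+\rho)\le z\le d_1$ and $z<Rz^0$. Set $\lambda_1=d_1/z\in[1,1+\rho)$ and $\lambda_j=1+\rho$ for $j\ne1$. Take $k$ with $d_k/d_{k+1}=R$. The interval
\[
W=\bigl(d_{k+1}/\lambda_1,\ d_k/(1+\rho)\bigr)\subset(0,z)
\]
is nonempty; let $m>0$ be its mass. On $W$, all firms have tolerance $k$, where $1\le k<n$. Let $\alpha$ be uniform over the orderings that place firm 1 last, and let $x=D^\alpha(\lambda)$. Firm 1 does not invest on $W$, and the other firms are treated symmetrically. Therefore
\[
0<K(d_n/\lambda_1)\le x_1\le K(z)-m,\qquad x_j\ge m/(n-1)\quad(j\ne1).
\]
If $B_1=x_1$ and $0<B_j\le x_j$ for $j\ne1$, then $\lambda$ clears $\alpha$, so $z$ is an equilibrium frontier. For small $B_j$ we have $\BS<K(z)$, that is, $z^B<z$. Then $z^*\le\max\{V/(1+\rho),z^B\}\le z$, and the RJV does not beat this equilibrium.

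(iii) Now we can choose $z>V/(1+\rho)$ in the construction above. The interval $W$ does not depend on $C$. Choose $C$ so that it takes values in $W$ outside a set of projects of measure $\varepsilon$. Then $m\ge(1-\varepsilon)\inf W$ and $K(z)-m\le\varepsilon z$. For small $\varepsilon$ we get $m>(n-1)K(z)/n$, and hence $x_1<K(z)/n<x_j$. Give every firm the budget $x_1$. Then $z$ is an equilibrium frontier and $\BS<K(z)$, so $z^*\le\max\{V/(1+\rho),z^B\}<z$. \qed

\subsection{Proof of Proposition \ref{p:duo}}

Since $z^0\le\zu\le d_1$, it suffices to show for $z\in(z^0,d_1]$ that $\zu\ge z$ if and only if $B_1\ge\beta(z)$. For prices $\lambda_i=d_1/b$ and $\lambda_j=d_1/w$ with $w\le b$, Lemma \ref{l:D}(iv) and \eqref{e:pos} give
\begin{gather*}
L_{\{i\}}=\min\{K(b),\ K(b)+K(\gamma b)-K(w)\},\\
L_{\{j\}}=K(\gamma w),\qquad L_{\{i,j\}}=K(b)+K(\gamma w).
\end{gather*}

\emph{Only if.} Suppose these are equilibrium prices and $b\ge z$. Then $\lambda_i<1+\rho$, so $L_{\{i\}}\le B_i\le B_1$. Put $w'=\min\{w,z\}$. If $\lambda_j=1+\rho$, then $w'=z^0$. Otherwise neither firm borrows, and $K(z)+K(\gamma w')\le L_{\{i,j\}}\le\BS$. In both cases $w'\le\omega(z)$. Since $K(b)-K(w)\ge K(z)-K(w')$ and $\omega(z)\ge\gamma z$,
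\[
B_1\ge\min\{K(z),\ K(z)+K(\gamma z)-K(w')\}\ge\beta(z).
\]

\emph{If.} Let $B_1\ge\beta(z)$ and $\lambda_1=d_1/z$. By Lemma \ref{l:eq}(iii), we need a $\lambda_2$ for which \eqref{e:hall} holds. If $B_1\ge K(z)$, take $\lambda_2=1+\rho$. Then $L_{\{1\}}\le B_1$ and $X_2^+(\lambda_2)=\infty$.

If $B_1<K(z)$, there is a $w\in(\gamma z,\omega(z)]$ with $K(z)+K(\gamma z)-K(w)=B_1$. Take $\lambda_2=d_1/w$, so that $L_{\{1\}}=B_1$. As $\omega(z)>\gamma z$, the second or third condition in \eqref{e:omega} holds for $\omega(z)$, and hence for $w$. If $w\le z^0$, then $X_2^+(\lambda_2)=\infty$. Otherwise $L_{\{1,2\}}\le\BS$ and $L_{\{2\}}\le\BS-K(z)<B_2$. In each case \eqref{e:hall} holds. \qed

\subsection{Proof of Proposition \ref{p:mixed}}

In a mixed equilibrium, let $p_i(\theta)$ be the probability that firm $i$ invests in $\theta$, and let $x_i=\int p_iC$. The value of project $\theta$ to firm $i$ is $v_i=(1-p_j)d_{i1}+p_jd_{i2}$. By Lemma \ref{l:br}, one price $\lambda_i$ supports all best responses of firm $i$. Averaging over the draw gives $X_i^-(\lambda_i)\le x_i\le X_i^+(\lambda_i)$. It also gives, almost everywhere, $p_i=1$ on $\{v_i>\lambda_iC\}$ and $p_i=0$ on $\{v_i<\lambda_iC\}$.

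Put $a_i=d_{i2}/\lambda_i$ and $b_i=d_{i1}/\lambda_i$, and label the firms so that $b_1\ge b_2$. Then $p_i=1$ at costs below $a_i$, $p_i=0$ at costs above $b_i$, and $p_1=1$ at costs in $(b_2,b_1)$. Suppose that the innovation probability $P=\int(p_1+p_2-p_1p_2)$ exceeds $C^{-1}(\zu)$. Then $b_1>\zu$.

Let $\hat\lambda$ clear the ordering that places firm 1 last, and mark the variables of this pure equilibrium with hats. From $b_1>\zu\ge\hat b_1$ we get $\lambda_1<\hat\lambda_1$. So $a_1>\hat a_1$ and, by \eqref{e:mono}, $x_1\le\hat x_1$.

Suppose first that $\lambda_2\ge\hat\lambda_2$, so that $b_2\le\hat b_2$. By \eqref{e:pos}, firm 1 invests in the pure equilibrium only at costs in $[0,\hat a_1)\cup(\hat b_2,\hat b_1)$. We have $p_1=1$ on the larger set $[0,a_1)\cup(b_2,b_1)$, which in addition contains $(\zu,b_1)$. Hence $x_1>\hat x_1$, a contradiction.

Suppose next that $\lambda_2<\hat\lambda_2$. Then $x_2\le\hat x_2$ and $a_2>\hat a_2$. Among functions $q:\Theta\to[0,1]$ with $\int q=P$, the indicator of $[0,P)$ minimizes $\int qC$. Therefore
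\begin{align*}
x_1+x_2&=\int(p_1+p_2-p_1p_2)\,C+\int p_1p_2\,C\ \ge\ K(C(P))+K(\min\{a_1,a_2\})\\
&>K(z_1(\hat\lambda))+K(z_2(\hat\lambda))=\hat x_1+\hat x_2,
\end{align*}
again a contradiction. \qed

\subsection{Proof of Proposition \ref{p:hard}}

We use the following NP-complete problem, \textsc{Subset Sum} (Garey and Johnson, 1979): given positive integers $s_2,\dots,s_n$ and $q$, decide whether some subset of the $s_k$ sums to $q$. We may assume $n\ge3$. We construct an instance with identical firms in which the RJV beats every equilibrium if and only if there is no such subset.

\medskip
\noindent\emph{Step 1: Auxiliary functions.} Let $a_2=1$, $b_k=a_k+s_k/(n-k+2)$ and $a_{k+1}=b_k+1$. For $t\ge0$ define
\[
f_1(t)=nt,\qquad f_k(t)=f_{k-1}(t)+a_k-\operatorname{dist}(t,\{a_k,b_k\})\quad(k=2,\dots,n).
\]
Each $f_k$ is piecewise linear, with $f_k(0)=0$ and slopes in $[1,2n]$. On $[a_k,b_k]$, the function $f_{k-1}$ has slope $n-k+2$, so
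\begin{equation}\label{e:item}
f_{k-1}(b_k)-f_{k-1}(a_k)=s_k .
\end{equation}
In the rest of the proof, sums run over $k=2,\dots,n$. Put
\begin{gather*}
P=q+\sum f_{k-1}(a_k),\qquad T=P+b_n,\qquad H=3n^3T,\\
J=\tfrac12n(n-1)H-(n+1)P-\sum a_k .
\end{gather*}
We have $J>0$, because $(n+1)P+\sum a_k\le2nT<H$. Let $g_k=f_k$ for $k<n$, let $g_n(t)=f_n(t)+J\min\{t,1\}$, and let $A=H+g_n(T)$.

\medskip
\noindent\emph{Step 2: The instance.} Write $u(t)=1-t/(4nT)$. Set $d_k=2n-k$, $V=d_1$ and $1+\rho=1/u(T)$, and give each firm the budget $B=A+P$.\footnote{These values arise from $\pi(0,m)=(n-1-m)\delta$ and $\pi(I,m)=\pi(0,m)+d_{m+1}$, with $\delta=(d_n-V/n)/(n-1)>0$. Profits are nonnegative and fall when rivals innovate, as BLS require.} The intervals $I_k=[d_ku(T),d_k]$ are disjoint. On them, define
\[
K(d_ku(t))=A+(n-k)H-g_k(t),\qquad0\le t\le T .
\]
Interpolate linearly between these intervals, and let $K$ be proportional to $z^2$ below $I_n$. The gap between $I_{k+1}$ and $I_k$ has mass $H-f_k(T)>0$, and $K(d_nu(T))=H>0$. So $K$ is strictly increasing.

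Multiplying $K$ and $B$ by a common factor changes neither the clearing prices nor $z^*$. The actual instance uses the factor $1/K(d_1)$. To see that it comes from an admissible cost function, define
\[
G(z)=\frac1{K(d_1)}\int_0^z\frac{K'(c)}c\,dc .
\]
This function is continuous and strictly increasing, and $G(d_1)\le2/(d_nu(T))<1$. Take $C=G^{-1}$ on $[0,G(d_1)]$ and extend it to $[0,1)$. The description of the instance can be computed in polynomial time. We continue with the unscaled $K$ and $B$.

Since $A\ge H$, we have $nB\ge K(d_1)$, so $z^*=V=d_1$. Hence the RJV fails to beat every equilibrium if and only if some equilibrium has a shadow price equal to one. After relabeling firms, such prices have the form $\lambda_k=1/u(t_k)$ with $0=t_1\le t_2\le\dots\le t_n\le T$, and then $z_k(\lambda)=d_ku(t_k)$.

At such prices, let firm 1 be placed last. It invests at all costs below $d_n$. At a regular cost in $(d_k,d_{k-1})$ it has tolerance $k-1$. By \eqref{e:pos} it invests if and only if at most $k-2$ rivals also have this tolerance, that is, if and only if the cost exceeds $d_{k-1}u(t_k)$. Thus
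\begin{equation}\label{e:one}
L_{\{1\}}(\lambda)=A+\sum f_{k-1}(t_k).
\end{equation}
Total spending is $nA+\frac12n(n-1)H-\sum g_k(t_k)$. By the definitions of $g_k$ and $J$, it equals
\begin{equation}\label{e:total}
nB+\Bigl[P-\sum f_{k-1}(t_k)\Bigr]+\sum\operatorname{dist}(t_k,\{a_k,b_k\})+J\bigl(1-\min\{t_n,1\}\bigr).
\end{equation}

\noindent\emph{Step 3: From an equilibrium to a subset.} Suppose these are equilibrium prices. Firm 1 does not borrow, so \eqref{e:one} gives $\sum f_{k-1}(t_k)\le P$. In particular $t_n\le f_{n-1}(t_n)\le P<T$. All prices are thus below $1+\rho$, nobody borrows, and \eqref{e:total} is at most $nB$. The three terms after $nB$ are nonnegative, so they all vanish. Hence $t_k\in\{a_k,b_k\}$ for all $k\ge2$, and $\sum f_{k-1}(t_k)=P$. By \eqref{e:item}, the numbers $s_k$ with $t_k=b_k$ sum to $q$.

\medskip
\noindent\emph{Step 4: From a subset to an equilibrium.} Given a subset with sum $q$, set $t_k=b_k$ for its members and $t_k=a_k$ for the other $k\ge2$. Then $1\le t_2\le\dots\le t_n<T$. Let $\alpha$ be uniform over the orderings that place firm 1 last, and implement it as in Lemma \ref{l:D}(iii). By \eqref{e:item}--\eqref{e:total}, firm 1 spends $B$, and firms $2,\dots,n$ spend $B$ on average.

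The tolerances of firms $2,\dots,n$ can differ from one another only on $I_1,\dots,I_{n-1}$ and on $[d_nu(T),d_nu(1)]$. Each of these $n$ intervals has mass at most $2nT$. Elsewhere these firms spend equal amounts. So each of them spends within $2n^2T$ of $B$.

In the gap between $I_2$ and $I_1$, all tolerances equal one, and every singleton is stable. Each of the firms $2,\dots,n$ spends $(H-nT)/(n-1)\ge2n^2T$ there. We can therefore reassign projects in this gap among them until each spends exactly $B$. All sets of investors remain stable, and every price lies in $\partial F_i(B)=[1,1+\rho]$. By Lemma \ref{l:eq}(i), this is an equilibrium with $\lambda_1=1$. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\small
\item \textsc{Bavly, G., Y. Heller, and A. Schreiber} (2022): ``Social welfare in search games with asymmetric information,'' \emph{Journal of Economic Theory}, 202, 105462.
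\item \textsc{Berry, S.} (1992): ``Estimation of a model of entry in the airline industry,'' \emph{Econometrica}, 60, 889--917.
\item \textsc{Berry, S., A. Gandhi, and P. Haile} (2013): ``Connected substitutes and invertibility of demand,'' \emph{Econometrica}, 81, 2087--2111.
\item \textsc{Brunner, P., I. Letina, and A. Schmutzler} (2024): ``Research joint ventures: The role of financial constraints,'' \emph{European Economic Review}, 165, 104742; arXiv:2207.04856.
\item \textsc{d'Aspremont, C. and A. Jacquemin} (1988): ``Cooperative and noncooperative R\&D in duopoly with spillovers,'' \emph{American Economic Review}, 78, 1133--1137.
\item \textsc{Edmonds, J.} (1970): ``Submodular functions, matroids, and certain polyhedra,'' in \emph{Combinatorial Structures and Their Applications}, Gordon and Breach, 69--87.
\item \textsc{Galichon, A. and M. Henry} (2011): ``Set identification in models with multiple equilibria,'' \emph{Review of Economic Studies}, 78, 1264--1298.
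\item \textsc{Galichon, A., L. Samuelson, and L. Vernet} (2022): ``Monotone comparative statics for equilibrium problems,'' arXiv:2207.06731.
\item \textsc{Garey, M. R. and D. S. Johnson} (1979): \emph{Computers and Intractability}, Freeman.
\item \textsc{Kamien, M. I., E. Muller, and I. Zang} (1992): ``Research joint ventures and R\&D cartels,'' \emph{American Economic Review}, 82, 1293--1306.
\item \textsc{Katz, M. L.} (1986): ``An analysis of cooperative research and development,'' \emph{RAND Journal of Economics}, 17, 527--543.
\item \textsc{Letina, I.} (2016): ``The road not taken: Competition and the R\&D portfolio,'' \emph{RAND Journal of Economics}, 47, 433--460.
\item \textsc{Mor\'e, J. and W. Rheinboldt} (1973): ``On P- and S-functions and related classes of $n$-dimensional nonlinear mappings,'' \emph{Linear Algebra and its Applications}, 6, 45--68.
\item \textsc{Rado, R.} (1952): ``An inequality,'' \emph{Journal of the London Mathematical Society}, 27, 1--6.
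\end{list}

\end{document}
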